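\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage{hyperref}

\newtheorem{defn}{Definition}
\newtheorem{thm}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{lem}{Lemma}
\theoremstyle{remark}
\newtheorem{rem}{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\Y}{\mathcal{Y}}
\newcommand{\hT}{\widehat{T}_n}
\newcommand{\hp}{\widehat{\pi}_n}
\newcommand{\ind}{\mathbf{1}}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\sign}{sign}
\DeclareMathOperator*{\argmin}{arg\,min}

\title{An Extension of Optimal Matchings that Generalizes at the Parametric Rate for Every Cost and Every Distribution}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
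Discrete optimal transport matches observations one by one with given targets, and the matching must be extended before it can be applied to new data. Does the extension treat the population as the matching treats the sample? We prove that it does for the extension given by Rockafellar's potential, provided the source sample is i.i.d.\ and ties are broken at random. The space, the distribution and the real-valued cost are arbitrary. The main result is an exact identity: for a positive function bounded away from zero and infinity, its product over the $n$ matched pairs, divided by the $n$-th power of its out-of-sample mean, has expectation one. Hence Hoeffding's inequality holds, with its usual constant, for the gap between the in-sample and out-of-sample means of any fixed bounded function of the pairs. Nearest-neighbour and maximum-margin interpolations can violate this bound in the plane. As an application, the barycentric repair learned from two independent samples of size $n$ gives any fixed group-blind classifier statistical parity on new data up to $O(n^{-1/2})$, with high probability and in every dimension. We also obtain distribution-free error bars for counterfactual audits. These rates compare the extension with the discrete matching, and do not concern its distance to the population transport map.
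\end{abstract}

\textbf{Keywords:} Optimal Transport, Generalization, Random Assignment, Counterfactuals, Fairness.

\section{Introduction}

Many machine learning methods use Optimal Transport (OT) to pair the individuals of two populations. The pairs serve to carry labels to a new domain \citep{courty}, to erase a protected attribute from data \citep{feldman,gordaliza}, or to ask how a classifier would have treated a person from the other group \citep{black}. In each case, the quantities of interest are averages over the pairs.

What one computes is a matching between finite samples, whereas what one deploys is an extension of it. \citet{delara}, building on \citet{hallin}, proposed a continuous cyclically monotone extension. They proved its consistency and deduced that of counterfactual audits. This leaves open the question faced by a user with a finite sample. The matching is fair, or cheap, or reveals few discriminated individuals: is the same true of the deployed map?

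The standard tools do not settle this. One can compare both objects with the population map, but the resulting rates deteriorate with the dimension \citep{hutter,manole,cazelles}; see \citet{kono} for root-$n$ limits of functionals in dimensions two and three. Entropic regularization gives parametric rates, with constants that blow up as the regularization vanishes \citep{rigollet}. Uniform convergence over the dual variables requires more observations than targets \citep{hsu}, while a matching has at least one dual variable per observation. Algorithmic stability fails too: on the line, replacing one observation typically changes the partners of a constant fraction of the sample.

The closest results concern the extension studied here, and describe how often it outputs each target. \citet{ndiaye} shows by exchangeability that, on average over the sample, all targets are equally likely. \citet{xu} proves by a bijection that their probabilities given the sample follow a Dirichlet law, and derives an averaging identity for matching costs. The same kind of dual solution underlies the exact density used by \citet{mordant} for i.i.d.\ cost matrices. The law of the target probabilities does not tell whether the extension and the matching agree on \emph{who is sent where}, which is what repairs and audits depend on.

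In this paper we prove an exact identity linking the matched pairs to the deployed map (Theorem~\ref{identity}). It holds for any cost and any i.i.d.\ source sample. It implies that, for a fixed bounded statistic, the matched pairs estimate the behaviour of the deployed map with the same Hoeffding bound as $n$ fresh observations (Theorem~\ref{general}). To our knowledge, no assumption-free bound of this kind was known for an extension of unregularized OT. We then show that the choice of the extension matters, and derive finite-sample guarantees for the two applications of \citet{delara}: data repair and counterfactual explanations.

\section{Extending an optimal matching to new observations}\label{extending}

Let $(\X,\mu_0)$ be a probability space, $\Y$ a measurable space, and $c:\X\times\Y\to\R$ a cost. All functions are assumed measurable, and $[k]:=\{1,\dots,k\}$. Fix integers $2\le n\le m$ and targets $y_1,\dots,y_m\in\Y$, possibly with repetitions. Let $X_1,\dots,X_n$ be i.i.d.\ with law $\mu_0$. Random targets independent of this sample are handled by conditioning on them.

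\subsection{Background on optimal matchings}

The optimal matching solves
\begin{equation}\label{ot}
\min\Big\{\sum_{i=1}^n c(X_i,y_{\sigma(i)})\ :\ \sigma:[n]\to[m]\text{ injective}\Big\}.
\end{equation}
For $m=n$ this is the discrete Monge problem. For $m>n$ the sample is matched into a larger pool.

To break ties, we attach to every source point, old or new, an independent mark $\xi$ uniform on $[0,1]^m$. Among the solutions of \eqref{ot} we select the one minimizing $\sum_i\xi_{i,\sigma(i)}$, which is almost surely unique. From now on the mark is regarded as part of the point, and $\mu_0$ as the law of the marked point. We call the selected solution $\sigma_n$ and set $T_n(X_i):=y_{\sigma_n(i)}$.

We say that $\mu_0$ is \emph{tie-free} if $c(X_1,y)-c(X_1,y')$ has no atom for any two different targets $y,y'$. Two injections that send some point to different targets then have different costs almost surely, so the marks can be ignored. This is the case for the squared Euclidean cost when $\mu_0$ has a density.

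\subsection{The replacement extension}

\begin{defn}
The replacement extension $\hT$ sends $x\in\X$ to the target that $x$ receives when \eqref{ot} is solved for the sample $(X_1,\dots,X_{n-1},x)$.
\end{defn}

Evaluating $\hT$ does not require solving \eqref{ot} again. Let the \emph{price} $\psi_j$ be the least cost of matching $X_1,\dots,X_{n-1}$ into the targets with indices in $[m]\setminus\{j\}$. Then
\begin{equation}\label{formula}
\hT(x)=y_j\quad\text{for some}\quad j\in\argmin_{k\in[m]}\{c(x,y_k)+\psi_k\}.
\end{equation}
By Lemma~\ref{prices} in the appendix, $\sigma_n(i)$ attains this minimum at $x=X_i$ for every $i$. Thus the matched pairs and the graph of $\hT$ together form a $c$-cyclically monotone set, and in this sense $\hT$ extends $T_n$.

The map itself is not new. For $m=n$ and the quadratic cost, it is a subgradient of the convex potential of \citet[Theorem 24.8]{rockafellar}, built from the matched pairs with base point $X_n$. It is also the candidate-augmented transport of \citet{ndiaye}, who computes all the prices from one assignment and one shortest-path pass.

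Unlike the interpolation of \citet{delara}, $\hT$ is piecewise constant. Their regularization restores continuity at a negligible cost, if its parameters are chosen suitably.

\begin{prop}\label{smooth}
Let $c$ be the squared Euclidean cost on $\R^d$, let $m=n$, and assume that the targets are distinct and that $\mu_0$ has a density. Using $\ell\ge1$ further independent observations from $\mu_0$, one can construct a Lipschitz map $\overline T_n$ such that, almost surely, it is the gradient of a convex function, takes its values in the convex hull of the targets, and satisfies $\overline T_n(X_i)=T_n(X_i)$ for all $i$. Moreover,
\[
\P\big(\mu_0(\overline T_n\ne\hT)>s\big)\le e^{-\ell s}\qquad\text{for all }s>0.
\]
\end{prop}

With $\ell=\lceil\sqrt n\,\rceil$, the $n^{-1/2}$ bounds below therefore carry over to $\overline T_n$.

\subsection{Generalization of the extension}

We compare the \emph{in-sample plan} $\pi_n$ with the \emph{deployed plan} $\hp$, defined by
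\[
\pi_n(f):=\frac1n\sum_{i=1}^n f\big(X_i,T_n(X_i)\big),\qquad
\hp(f):=\int f\big(x,\hT(x)\big)\,d\mu_0(x).
\]
Both are random, and only the first is observed. If $Z_1,\dots,Z_n$ were independent draws from a fixed law $\pi$, the product $\prod_i g(Z_i)/\pi(g)$ would have expectation one. The matched pairs are dependent, and $\hp$ has been fitted to them. The formula nevertheless remains exact.

\begin{thm}\label{identity}
For every function $g:\X\times\Y\to[a,b]$ with $0<a\le b<\infty$,
\begin{equation}\label{main}
\E\left[\prod_{i=1}^n\frac{g\big(X_i,T_n(X_i)\big)}{\hp(g)}\right]=1.
\end{equation}
\end{thm}

\begin{thm}\label{general}
Let $f:\X\times\Y\to[0,1]$ be fixed and $\delta\in(0,1)$. The following hold.
\begin{enumerate}
\item For every $t>0$,
\[
\P\big(|\pi_n(f)-\hp(f)|\ge t\big)\le2e^{-2nt^2}.
\]
Also, $\hp(f)\le2\pi_n(f)+2\log(1/\delta)/n$ with probability at least $1-\delta$.
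\item The gap $\pi_n(f)-\hp(f)$ has mean zero and variance exactly $\E[\Var_{\hp}(f)]/n$.
\item Along any sequence of problems with $n\to\infty$ such that $\Var_{\hp}(f)$ tends to a constant $v$ in probability, $\sqrt n\,(\pi_n(f)-\hp(f))$ converges in law to $\mathcal N(0,v)$.
\item Let $\mathcal F$ be a countable class of $\{0,1\}$-valued functions on $\X\times\Y$, of VC dimension at most $V$, where $V\ge1$. For a universal constant $C$, with probability at least $1-\delta$,
\[
\sup_{f\in\mathcal F}|\pi_n(f)-\hp(f)|\le C\sqrt{\frac{V\log n+\log(1/\delta)}{n}}.
\]
\end{enumerate}
\end{thm}

To prove Theorem~\ref{identity}, we scale $g$ into $(0,1]$ and read $g(x,y)$ as the probability that $x$ accepts $y$. In an infinite stream of observations, we look for a set of $n$ points with two properties. All its members accept their optimal partners, and every other earlier point rejects the target it would get by replacing the last member. A deterministic argument on prices shows that exactly one such set exists. Summing the probabilities of the candidates gives a negative binomial series, which is the left side of \eqref{main}. Complete proofs of all the statements are in the appendix.

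\begin{rem}
The identity has two known extreme cases. If $g$ depends on $x$ alone, it expresses the independence of the sample. In this case the gap is the same for every extension, so neither the rate nor the exponent $2nt^2$ can be improved. If $m=n$, the targets are distinct and $g(x,y_j)=\theta_j$, the identity reads
\[
\E\Big[\Big(\sum_j\theta_jP_j\Big)^{-n}\Big]=\prod_j\theta_j^{-1},\qquad P_j:=\mu_0(\hT=y_j).
\]
Expanding at $\theta=(1,\dots,1)$ recovers the Dirichlet law of \citet{xu}. The new content is that $g$ may depend on both members of the pair. The identity also holds for $m>n$, where the law of $(P_j)$ is no longer distribution-free. It is similar in spirit to the exponential identities of \citet{privault} for non-adapted functionals of Poisson processes.
\end{rem}

\begin{rem}
Neither $\pi_n(f)$ nor $\hp(f)$ needs to concentrate. Take two independent $n$-samples from one continuous law on $\R$, the quadratic cost, and $f(x,y)=\ind\{x<y\}$. Then $n\pi_n(f)$ is Galton's rank statistic, which is uniform on $\{0,\dots,n\}$ \citep{hodges}. Both quantities fluctuate at order one, yet they stay within $O(n^{-1/2})$ of each other. Theorem~\ref{general} therefore cannot be obtained by comparing each of them with a population value.
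\end{rem}

\subsection{Other extensions}

A matching has many cyclically monotone extensions. Up to the choice of the replaced point, $\hT$ is the only extension of any kind whose gap always has mean zero. This follows from the classical completeness argument for symmetric statistics.

\begin{prop}\label{unique}
Let $\Y$ consist of $m$ distinct targets, and let $\lambda$ be a tie-free law on $\X$. Consider a rule sending $x$ to $y_j$ with probability $K_j(x;X_1,\dots,X_n)$, symmetric in the sample. Suppose that
\[
\E\int\sum_jf(x,y_j)K_j(x;X_1,\dots,X_n)\,d\mu_0(x)=\E\,\pi_n(f)
\]
for all bounded $f$ and all $\mu_0\ll\lambda$. Then, $\lambda^{\otimes(n+1)}$-almost everywhere, $K$ is the replacement extension with the replaced point chosen uniformly at random.
\end{prop}

The gap of other extensions can be much larger than $n^{-1/2}$. Take the quadratic cost, $m=n$, and targets in the unit ball. Give each distinct target $y$ a price $p(y)$ and a score $\langle x,y\rangle-p(y)$. The \emph{margin} of $p$ is the least amount by which $T_n(X_i)$ outscores a different target at $X_i$, over all $i$. A \emph{maximum-margin interpolation} \citep{hallin,delara} takes prices with the largest margin $2\varepsilon_0$. It returns the gradient of the Moreau--Yosida regularization of the best score, with parameter $\varepsilon_0$. Such prices need not be unique.

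\begin{prop}\label{failure}
There are distributions $\mu_0$ and lists of $n$ targets in the plane, both depending on $n$, with the following property. Let $f(x,y)=\ind\{y\neq0\}$, and let $R$ be the nearest-neighbour extension of $T_n$ or a suitable maximum-margin interpolation. Then
\[
(\log n)^2\Big(\int f(x,R(x))\,d\mu_0(x)-\pi_n(f)\Big)\longrightarrow\frac12\quad\text{in probability}.
\]
\end{prop}

\section{Applications}\label{applications}

An individual now has features $X\in\R^d$, a protected attribute $S\in\{0,1\}$ and a label $L\in\{0,1\}$. Let $\mu_s$ be the law of $X$ given $S=s$. We observe two independent i.i.d.\ samples of size $n$, one from each group. The matching $T_n$ goes from the features of group $0$ to those of group $1$, for the squared Euclidean cost. Unless stated otherwise the laws are arbitrary; in particular, they may have atoms.

\subsection{Fair repair of new observations}

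Fix weights $w_0,w_1\ge0$ with sum one. The repair of \citet{gordaliza} moves both members of each matched pair $(x,x')$ to $w_0x+w_1x'$. The two repaired samples then coincide, so a classifier that sees only repaired features satisfies statistical parity on them exactly.

To repair new individuals, let $\hT'$ be the replacement extension of the same matching, read from group $1$ to group $0$. Ties are broken by a single $n\times n$ uniform array, whose rows mark the first sample and whose columns mark the second. Set
\[
R_0(x):=w_0x+w_1\hT(x),\qquad R_1(x'):=w_0\hT'(x')+w_1x'.
\]
For $h:\R^d\to\{0,1\}$, let $a_s(h)$ be the probability that $h(R_s(X))=1$ for a new individual of group $s$, given the samples. Let $r_s(h)$ be the corresponding probability that $h(R_s(X))\ne L$, and $r_{s,n}(h)$ the error rate of $h$ on the repaired sample of group $s$.

\begin{thm}\label{repair}
Let $\delta\in(0,1)$.
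\begin{enumerate}
\item For every fixed $h:\R^d\to\{0,1\}$, with probability at least $1-\delta$,
\[
|a_0(h)-a_1(h)|\le\sqrt{2\log(4/\delta)/n}.
\]
\item Let $\mathcal H$ be a countable class of such classifiers, of VC dimension at most $V$, where $V\geq1$. For a universal constant $C$, with probability at least $1-\delta$, every $h\in\mathcal H$ satisfies
\[
|a_0(h)-a_1(h)|+\sum_{s=0}^1|r_s(h)-r_{s,n}(h)|\le C\sqrt{\frac{V\log n+\log(1/\delta)}n}.
\]
\end{enumerate}
\end{thm}

The second point covers a classifier trained on the repaired data. It stays fair and keeps its accuracy on new individuals, at a rate determined by its own complexity, even when $n$ is far too small to estimate the Wasserstein barycenter. Distribution-free parity bounds were known for the transport of real-valued scores, where ranks are available \citep{chzhen}. Theorem~\ref{repair} gives one for the repair of the whole feature vector.

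\subsection{Error bars for counterfactual explanations}

\subsubsection{Definitions}

We recall the Flip Test of \citet{black}, in the form given by \citet{delara}. Fix a classifier $h:\R^d\times\{0,1\}\to\{0,1\}$ and let
\[
f^+(x,x'):=\ind\{h(x,0)>h(x',1)\},\qquad f^-(x,x'):=\ind\{h(x,0)<h(x',1)\}.
\]
Describe a pair by $q(x,x'):=\big(x-x',\ \sign(x-x')\big)\in\R^{2d}$, with coordinatewise signs.

\begin{defn}
For a plan $\pi$ and $\star\in\{-,+\}$, the flip rate is $\pi(f^\star)$, the Transparency Report is $\Delta^\star(\pi):=\pi(f^\star q)/\pi(f^\star)$, and the Reference Vector is $\Delta^{\mathrm{ref}}(\pi):=\pi(q)$. The Flip Set of a map $T$ is $F^\star(T):=\{x:f^\star(x,T(x))=1\}$.
\end{defn}

\subsubsection{Guarantees}

An auditor can compute these quantities on the matching itself, with no held-out data, and certify their values for the deployed map.

\begin{prop}\label{audit}
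Assume that the features lie in $[0,1]^d$. Let $\delta\in(0,1)$ and $\epsilon:=\sqrt{\log((12d+4)/\delta)/(2n)}$. With probability at least $1-\delta$, for both signs $\star$,
\[
|\pi_n(f^\star)-\mu_0(F^\star(\hT))|\le\epsilon,\qquad
\|\Delta^{\mathrm{ref}}(\pi_n)-\Delta^{\mathrm{ref}}(\hp)\|_\infty\le2\epsilon,
\]
and, whenever $\pi_n(f^\star)>\epsilon$,
\[
\|\Delta^\star(\pi_n)-\Delta^\star(\hp)\|_\infty\le3\epsilon/\pi_n(f^\star).
\]
\end{prop}

The Flip Sets are also consistent for those of the population map. In contrast with \citet{delara}, we need neither a condition on the support of $\mu_0$ nor any regularity of the classifier.

\begin{prop}\label{consistency}
Assume that $\mu_0$ has a density and that $\mu_0,\mu_1$ have finite second moments, and let $T$ be the Brenier map. Let the samples be the initial segments of two independent i.i.d.\ sequences. For every Borel classifier $h$ and $\star\in\{-,+\}$,
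\[
\mu_0\big(F^\star(\hT)\,\triangle\,F^\star(T)\big)\longrightarrow0\quad\text{almost surely}.
\]
Moreover, $\sqrt n\,\big(\pi_n(f^\star)-\mu_0(F^\star(\hT))\big)$ converges in law to $\mathcal N(0,p(1-p))$, where $p:=\mu_0(F^\star(T))$.
\end{prop}

\section{Conclusion}

An optimal matching fits at least as many dual variables as it has observations. Its replacement extension nonetheless satisfies an exact identity, which bounds the generalization gap at the parametric rate for any cost and any i.i.d.\ source. Guarantees that depend on this gap, such as parity after repair, thus escape the curse of dimensionality, although the estimation of the population map does not. We have not treated plans that split the mass of a source point, and we do not know whether the factor $\log n$ in the uniform bounds is necessary.

\appendix

\section{Proofs of Section \ref{extending}}

\subsection{Intermediary results}

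This subsection is deterministic. Let $(c_{ij})$ be a real matrix with rows $i\in[M]$ and columns $j\in[m]$. Add a set $D$ of $m-n$ \emph{dummy} rows with zero entries; it is empty when $m=n$. An injection of an $n$-set $B\subset[M]$ into $[m]$ extends to a bijection of $B\cup D$ onto $[m]$ with the same cost. We write $S+i$ for $S\cup\{i\}$.

Row $i$ \emph{demands} column $j$ at prices $p\in\R^m$ if $j$ minimizes $c_{ij}+p_j$. Prices \emph{support} an assignment if each of its rows demands its own column. We use linear programming duality in the following form. For a set of $m$ rows, any bijection supported by some prices is optimal, and there are prices supporting all the optimal bijections at once.

For an $(n-1)$-set $S\subset[M]$, let $\psi^S_j$ be the least cost of a bijection from $S\cup D$ onto $[m]\setminus\{j\}$. The first lemma is a form of the classical description of extreme dual solutions \citep{leonard}.

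\begin{lem}\label{prices}
Let $S\subset[M]$ have $n-1$ elements.
\begin{enumerate}
\item[(a)] For every $j$, the prices $\psi^S$ support every optimal bijection from $S\cup D$ onto $[m]\setminus\{j\}$.
\item[(b)] If $p$ supports a bijection from $S\cup D$ onto $[m]\setminus\{r\}$, then $p_j-p_r\le\psi^S_j-\psi^S_r$ for all $j$.
\item[(c)] Let $i\in[M]\setminus S$. The columns that $i$ demands at $\psi^S$ are exactly those it receives in optimal bijections of $(S+i)\cup D$. The prices $\psi^S$ support all these bijections.
\end{enumerate}
\end{lem}

\begin{proof}
(a) Add a row $*$ with $c_{*j}=-\psi^S_j$. A bijection of $S\cup D\cup\{*\}$ sending $*$ to $j$ has nonnegative cost. The cost is zero exactly when its restriction to $S\cup D$ is optimal onto $[m]\setminus\{j\}$. By duality, some $p$ supports all the bijections of cost zero. Then $*$ demands every column at $p$, so $p-\psi^S$ is constant, and $\psi^S$ supports them too.

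(b) Let $\alpha$ be the supported bijection, and $\beta$ an optimal bijection onto $[m]\setminus\{j\}$. Summing $c_{i\alpha(i)}+p_{\alpha(i)}\le c_{i\beta(i)}+p_{\beta(i)}$ over $i$ gives $\mathrm{cost}(\alpha)-p_r\le\psi^S_j-p_j$. Finally, $\mathrm{cost}(\alpha)\ge\psi^S_r$.

(c) The least cost of a bijection of $(S+i)\cup D$ sending $i$ to $j$ is $c_{ij}+\psi^S_j$. This gives the first claim, and the second follows from (a).
\end{proof}

Assume now that every $n$-set $B\subset[M]$ has a unique optimal injection $\sigma_B$. By (c), a row $i\in[M]\setminus S$ then demands only the column $\sigma_{S+i}(i)$ at $\psi^S$.

Let each row of $[M]$ \emph{accept} an arbitrary set of columns and \emph{reject} the others. Consider an $n$-set $B=S+t$ with largest element $t$. Call $B$ \emph{good} if every $i\in B$ accepts $\sigma_B(i)$. Call it \emph{terminal} if it is good and every $i\in[t-1]\setminus S$ rejects $\sigma_{S+i}(i)$.

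\begin{lem}\label{terminal}
If there is a good set, then there is exactly one terminal set.
\end{lem}

\begin{proof}
\textbf{Step 1: Existence.} Let $t$ be the least index that is the largest element of a good set. Fix a column $r$ that $t$ receives in one such set. Among the good sets $B=S+t$ with $S\subset[t-1]$ and $\sigma_B(t)=r$, choose one maximizing
\[
\Phi(S):=\sum_{k=1}^m(\psi^S_k-\psi^S_r).
\]
Suppose that $B$ is not terminal. Then some $i\in[t-1]\setminus S$ accepts $j:=\sigma_{S+i}(i)$. Extend $\sigma_B$ to a bijection $\alpha$ of $B\cup D$. It is supported by $\psi^S$, by Lemma~\ref{prices}(c). We free the column $j$ by removing one row $l\in B$, as follows.

If $j\in\alpha(B)$, remove $l:=\alpha^{-1}(j)$. Otherwise $j\in\alpha(D)$. Take an optimal bijection $\beta$ from $S\cup D$ onto $[m]\setminus\{j\}$. The sets $\alpha(D)$ and $\beta(D)$ have equal size and only the first contains $j$, so there is $j'\in\beta(D)\setminus\alpha(D)$. The dummy rows are identical, hence all of them demand $j'$ at $\psi^S$, by Lemma~\ref{prices}(a). Remove $l:=\alpha^{-1}(j')\in B$ and move the dummy row from $j$ to $j'$.

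In both cases, now give $j$ to $i$. This yields a bijection $\alpha'$ of $B'\cup D$, where $B':=(B\setminus\{l\})+i$. It is supported by $\psi^S$, hence optimal, so its restriction to $B'$ is $\sigma_{B'}$. The rows of $B\setminus\{l\}$ have kept their columns and $i$ accepts $j$, so $B'$ is good. The minimality of $t$ forces $l\ne t$. Therefore $B'=S'+t$ with $S'\subset[t-1]$, $\sigma_{B'}(t)=r$ and $j\ne r$.

Row $i$ demands only $j$ at $\psi^S$, and $\alpha'$ assigns no other row to $j$. So $\alpha'$ remains supported when the price of $j$ is raised by a small $\eta>0$. Lemma~\ref{prices}(b), applied to $S'$ and these prices, gives $\Phi(S')\ge\Phi(S)+\eta$. This contradicts the choice of $S$.

\textbf{Step 2: Uniqueness.} Let $B=S+t$ and $B'=S'+t'$ be terminal, with largest elements $t'\le t$. Write $\psi:=\psi^S$ and $\psi':=\psi^{S'}$, and let $J$ be the set of columns at which $\psi'-\psi$ is maximal. Extend $\sigma_{B'}$ to a bijection $\alpha'$ of $B'\cup D$, which is supported by $\psi'$. Let $I:=(\alpha')^{-1}(J)$.

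Take $i\in I$ and $j:=\alpha'(i)$. For every column $k$,
\[
(c_{ik}+\psi_k)-(c_{ij}+\psi_j)\ge(\psi'_j-\psi_j)-(\psi'_k-\psi_k)\ge0,
\]
and the last inequality is strict when $k\notin J$. Thus
\begin{equation}\label{inside}
\text{at prices $\psi$, each $i\in I$ demands $\alpha'(i)$ and demands no column outside $J$.}
\end{equation}

We claim that $I\subset B\cup D$. Otherwise some $i\in I$ lies in $B'\setminus B$, hence in $[t-1]\setminus S$. By \eqref{inside}, $\sigma_{S+i}(i)=\alpha'(i)$. Row $i$ accepts this column because $B'$ is good. This is impossible since $B$ is terminal.

Next, pick $k\in J$ and an optimal bijection from $S\cup D$ onto $[m]\setminus\{k\}$. By Lemma~\ref{prices}(a) and \eqref{inside}, it maps $I\cap(S\cup D)$ into $J\setminus\{k\}$. Since $|I|=|J|$, the set $I$ is not contained in $S\cup D$. Hence $t\in I$. In particular $t\in B'$, so $t'=t$.

By \eqref{inside}, $t$ demands $\sigma_{B'}(t)$ at $\psi$. Therefore $r:=\sigma_B(t)$ equals $\sigma_{B'}(t)$, and $r\in J$. As $t=t'$, we may exchange the roles of $B$ and $B'$, and find that $r$ also maximizes $\psi-\psi'$. So $\psi'-\psi$ is constant and $J=[m]$. Then $B'\cup D=I\subset B\cup D$, which gives $B'=B$.
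\end{proof}

\subsection{Proof of Theorem \ref{identity}}

\begin{proof}
The identity is unchanged when $g$ is scaled, so assume $b=1$. Extend the sample to an infinite i.i.d.\ sequence $(X_i)$ of marked points. Let $(U_i)$ be i.i.d.\ uniform on $[0,1]$, independent of it. Row $i$ accepts column $j$ when $U_i\le g(X_i,y_j)$. For each $n$-set $B$ of indices, let $\sigma_B$ be the selected solution of \eqref{ot} for $(X_i)_{i\in B}$. Define good and terminal sets as above.

Almost surely, for each $M$ there is $\eta>0$ such that, for all $n$-sets $B\subset[M]$, the injection $\sigma_B$ is the unique optimum for the costs $c(X_i,y_j)+\eta\xi_{ij}$. Indeed, only finitely many injections have to be compared. So Lemma~\ref{terminal} applies to every initial segment $[M]$.

A good set exists almost surely, because any $n$ indices with $U_i\le a$ form one. Whether a set is terminal depends only on the rows up to its largest element. Hence the infinite sequence almost surely has exactly one terminal set, and
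\begin{equation}\label{one}
\sum_B\P(B\text{ is terminal})=1.
\end{equation}

Fix $B=S+t$ with largest element $t$, and condition on $(X_i)_{i\in B}$. The set $B$ is good with probability $\prod_{i\in B}g(X_i,y_{\sigma_B(i)})$. Independently of this and of each other, the $t-n$ rows $i\in[t-1]\setminus S$ reject $\sigma_{S+i}(i)$, each with probability $1-Z_S$. Here $Z_S$ is the value of $\hp(g)$ when $(X_i)_{i\in S}$ plays the role of $(X_1,\dots,X_{n-1})$.

Put $G:=\prod_{i=1}^ng(X_i,T_n(X_i))$ and $Z:=\hp(g)\in[a,1]$. Since the sequence is i.i.d.,
\[
\P(B\text{ is terminal})=\E\big[G\,(1-Z)^{t-n}\big].
\]
There are $\binom{t-1}{n-1}$ sets with largest element $t$. By \eqref{one} and monotone convergence,
\[
1=\E\Big[G\sum_{t\ge n}\binom{t-1}{n-1}(1-Z)^{t-n}\Big]=\E\big[G\,Z^{-n}\big].\qedhere
\]
\end{proof}

\subsection{Proof of Theorem \ref{general}}

\begin{proof}
Let $\Gamma:=\pi_n(f)-\hp(f)$ and $\Lambda(\theta):=\log\hp\big(e^{\theta(f-\hp(f))}\big)$. Theorem~\ref{identity} with $g=e^{\theta f}$ reads
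\begin{equation}\label{laplace}
\E\exp\big(n\theta\Gamma-n\Lambda(\theta)\big)=1\qquad\text{for all }\theta\in\R.
\end{equation}

\textbf{Step 1: Tail bounds.} Hoeffding's lemma, applied to each realization of $\hp$, gives $0\le\Lambda(\theta)\le\theta^2/8$. Hence
\begin{equation}\label{subg}
\E\, e^{n\theta\Gamma}\le e^{n\theta^2/8}.
\end{equation}
Markov's inequality with $\theta=\pm4t$ proves the first bound. For the second, take $g=e^{-f}$. Since $e^{-u}\le1-u/2$ on $[0,1]$, we have $\hp(g)\le e^{-\hp(f)/2}$. Thus $\E\exp(n\hp(f)/2-n\pi_n(f))\le1$, and Markov's inequality concludes.

\textbf{Step 2: Moments.} We have $\Lambda(0)=\Lambda'(0)=0$ and $\Lambda''(0)=\Var_{\hp}(f)$. As $f$ is bounded, \eqref{laplace} can be differentiated under the expectation. The first two derivatives at $0$ give $\E\,\Gamma=0$ and $n^2\E\,\Gamma^2=n\,\E\Var_{\hp}(f)$.

\textbf{Step 3: Limit law.} Fix $\theta$ and let $K_n:=n\Lambda(\theta/\sqrt n)\in[0,\theta^2/8]$. The third derivative of $\Lambda$ is a centered third moment of $f$ under a tilted law, so it is bounded by one. Taylor's formula then shows that $K_n\to\theta^2v/2$ in probability. By \eqref{laplace}, the Cauchy--Schwarz inequality and \eqref{subg},
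\[
\big|\E\,e^{\theta\sqrt n\,\Gamma-\theta^2v/2}-1\big|\le e^{\theta^2/4}\,\big\|e^{-\theta^2v/2}-e^{-K_n}\big\|_{L^2}\longrightarrow0.
\]
The moment generating functions converge on $\R$, which implies convergence in law. This argument also covers independent random targets, since \eqref{laplace} can be averaged over them.

\textbf{Step 4: Uniform bound.} For a marked point $x$, order the columns by cost and then by mark, and let $j_1(x),\dots,j_n(x)$ be the first $n$. In a selected matching of $n$ points, $x$ almost surely receives one of these columns. Otherwise one of them would be free, and moving $x$ to it would improve the matching.

Let $Q$ be the law of $(X,y_{j_K(X)})$, where $X\sim\mu_0$ and $K$ is independent and uniform on $[n]$. By \citet{haussler}, a class of VC dimension at most $V$ contains an $\eta$-net in $L^1(Q)$ of size at most $e(V+1)(2e/\eta)^V$. Let $\mathcal F_0\subset\mathcal F$ be such a net for $\eta=n^{-2}$. For $f,f'\in\mathcal F$, set
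\[
A_{f,f'}:=\big\{x:\ f(x,y_{j_k(x)})\ne f'(x,y_{j_k(x)})\text{ for some }k\in[n]\big\}.
\]
If $f'\in\mathcal F_0$ approximates $f$, then $\mu_0(A_{f,f'})\le n\eta=1/n$. Writing $\mu_0^n$ for the empirical measure, we have
\[
|\hp(f)-\hp(f')|\le\mu_0(A_{f,f'}),\qquad|\pi_n(f)-\pi_n(f')|\le\mu_0^n(A_{f,f'}).
\]
Let $\mathcal A$ be the family of all the sets $A_{f,f'}$. It follows that
\[
\sup_{f\in\mathcal F}|\pi_n(f)-\hp(f)|\le\max_{f\in\mathcal F_0}|\pi_n(f)-\hp(f)|+\sup_{A\in\mathcal A}|\mu_0^n(A)-\mu_0(A)|+\frac2n.
\]
By Step 1, the first term on the right exceeds $t$ with probability at most $2|\mathcal F_0|e^{-2nt^2}$. The trace of $A_{f,f'}$ on $2n$ points is determined by the values of $f$ and $f'$ at $2n^2$ pairs. By Sauer's lemma there are at most $N:=(2n^2+1)^{2V}$ such traces. The inequality of \citet{vc} states that the second term then exceeds $t$ with probability at most $4Ne^{-nt^2/8}$. Both probabilities are at most $\delta/2$ when $t$ is a large enough universal multiple of $\sqrt{(V\log n+\log(1/\delta))/n}$.
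\end{proof}

\subsection{Proofs of Propositions \ref{smooth}, \ref{unique} and \ref{failure}}

When $m=n$, the quadratic cost and the cost $-\langle x,y\rangle$ give the same $T_n$ and $\hT$, and we use the latter. Let $\varphi_p(x):=\max_j\{\langle x,y_j\rangle-p_j\}$, and let $H_{p,\varepsilon}$ be the gradient of the convex function
\[
x\mapsto\min_z\big\{\varphi_p(z)+\|x-z\|^2/(2\varepsilon)\big\}.
\]
It is standard that $H_{p,\varepsilon}$ is Lipschitz and that $H_{p,\varepsilon}(x)$ is the unique $y$ with $y\in\partial\varphi_p(x-\varepsilon y)$. Three facts follow, with $\kappa:=\max_j\|y_j\|$.
\begin{enumerate}
\item[(i)] $H_{p,\varepsilon}$ takes its values in the convex hull of the targets.
\item[(ii)] If $y_j$ outscores every different target at $x$ by at least $2\varepsilon\kappa^2$, then $H_{p,\varepsilon}(x)=y_j$. Indeed, $y_j$ still has the best score at $x-\varepsilon y_j$.
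\item[(iii)] $H_{p,\varepsilon}(x)=0$ if and only if $x$ minimizes $\varphi_p$.
\end{enumerate}

\begin{proof}[Proof of Proposition \ref{smooth}]
Let $\gamma_p(x)$ be the difference between the two largest scores at $x$. With $\psi$ as in \eqref{formula}, $\gamma_\psi$ is positive outside finitely many hyperplanes. Let $\rho$ be its minimum over the $\ell$ further observations, so that $\rho>0$ almost surely. The left limit of a distribution function, evaluated at a draw from that distribution, is stochastically smaller than a uniform variable. Conditioning on $\psi$ therefore gives, for $s\in(0,1)$,
\[
\P\big(\mu_0(\gamma_\psi<\rho)>s\big)\le(1-s)^\ell\le e^{-\ell s}.
\]

The optimal matching is almost surely unique, so it stays optimal when the costs of its pairs are slightly raised. Duality then provides prices $\psi^\circ$ at which each $X_i$ demands only its own target. The prices $p:=(1-u)\psi+u\psi^\circ$ have the same property for every $u\in(0,1]$. Choose $u$, and then $\varepsilon>0$, such that
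\[
\|p-\psi\|_\infty\le\rho/4,\qquad2\varepsilon\kappa^2\le\min\{\rho/2,\gamma_p(X_1),\dots,\gamma_p(X_n)\}.
\]
Set $\overline T_n:=H_{p,\varepsilon}$. By (i) it has the required range, and by (ii) it interpolates $T_n$. Where $\gamma_\psi(x)\ge\rho$, the target $\hT(x)$ outscores the others by at least $\rho/2$ at prices $p$. So $\overline T_n(x)=\hT(x)$ there, again by (ii).
\end{proof}

\begin{proof}[Proof of Proposition \ref{unique}]
Let $K^*$ be the rule with a uniformly chosen replaced point. It is symmetric, and it satisfies the hypothesis by the second point of Theorem~\ref{general}. Fix $j$, measurable sets $A_0,\dots,A_n$, and numbers $t_1,\dots,t_n\ge0$. Let $w:=1+\sum_{i=1}^nt_i\ind_{A_i}$. Take $\mu_0$ proportional to $w\lambda$, and $f(x,y):=\ind_{A_0}(x)\ind\{y=y_j\}/w(x)$. Then
\[
\int\ind_{A_0}(x)\,(K_j-K_j^*)(x;x_1,\dots,x_n)\prod_{i=1}^nw(x_i)\,d\lambda^{\otimes(n+1)}=0.
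\]
The left side is a polynomial in $(t_1,\dots,t_n)$. By symmetry, its coefficient of $t_1\cdots t_n$ is $n!$ times the integral of $K_j-K_j^*$ over $A_0\times\dots\times A_n$. All these integrals vanish, so $K_j=K_j^*$ almost everywhere.
\end{proof}

\begin{proof}[Proof of Proposition \ref{failure}]
For large $n$, let $k:=\lfloor n/(\log n)^2\rfloor$ and let $v_1,\dots,v_k$ be equally spaced on the unit circle. The targets are $v_1,\dots,v_k$ and $n-k$ copies of the origin, so that $\pi_n(f)=k/n$. Choose $\eta>0$ with $(1+\eta)\cos(2\pi/k)\le1-2\eta$. Let $\mu_0$ be the law of $(1+\eta U)v_J$, where $U$ and $J$ are independent and uniform on $[0,1]$ and $[k]$.

Let $N_j$ be the number of observations on the $j$-th segment. Chernoff's bound and a union bound give $\max_j|kN_j/n-1|\to0$ in probability. We work on the event that every $N_j\ge2$. Let $a_j>b_j$ be the two largest norms on segment $j$, and set $p(v_j):=(a_j+b_j)/2$ and $p(0):=0$.

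At a point $x$ of segment $j$, the origin scores $0$, the target $v_j$ scores $\|x\|-p(v_j)$, and every other target scores at most $-2\eta$. Hence $p$ supports the matching that sends the outermost point of each segment to $v_j$ and the other points to the origin. Its margin is $\min_j(a_j-b_j)/2>0$, so this matching is $T_n$. No prices do better, because the margins at the two outermost points of segment $j$ add up to at most $a_j-b_j$. Thus $H_{p,\varepsilon_0}$ is a maximum-margin interpolation. By (iii), it is nonzero on segment $j$ exactly where $\|x\|>p(v_j)$.

The segments have length $\eta$ and are at distance at least $2\eta$ from each other. So the nearest-neighbour extension is nonzero on the same set, up to a null set. In both cases,
\[
\int f(x,R(x))\,d\mu_0(x)=\frac1k\sum_{j=1}^k\frac{1+\eta-p(v_j)}\eta.
\]
Given the $N_j$, the summands are independent. The $j$-th is distributed as the average of the two smallest of $N_j$ uniform variables on $[0,1]$. It has mean $3/(2(N_j+1))$ and second moment $O(N_j^{-2})$. By Chebyshev's inequality, the integral divided by $k/n$ tends to $3/2$ in probability. Since $(\log n)^2k/n\to1$, the claim follows.
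\end{proof}

\section{Proofs of Section \ref{applications}}

\begin{proof}[Proof of Theorem \ref{repair}]
Let $f_h(x,x'):=h(w_0x+w_1x')$. Condition on the features of group $1$, and regard them as the targets. The observations of group $0$, marked by the rows of the array, are i.i.d., and $\hp(f_h)=a_0(h)$. Theorem~\ref{general} gives
\[
\P\big(|a_0(h)-\pi_n(f_h)|\ge t\big)\le2e^{-2nt^2}.
\]
Condition instead on the features of group $0$, and use the columns as marks. The selected matching is the same, and so is the in-sample mean $\pi_n(f_h)$. The deployed mean is now $a_1(h)$, which therefore satisfies the same bound. The first point follows with $t=\sqrt{\log(4/\delta)/(2n)}$.

For the second point, include the label in the source point; the cost ignores it. Composition with a fixed map does not increase the VC dimension, and neither does addition modulo two of a fixed binary function. So the classes $\{f_h\}_{h\in\mathcal H}$ and $\{\ind\{f_h\ne L\}\}_{h\in\mathcal H}$ have VC dimension at most $V$. Apply the fourth point of Theorem~\ref{general} to both classes in both directions, each time with $\delta/4$.
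\end{proof}

\begin{proof}[Proof of Proposition \ref{audit}]
Apply Theorem~\ref{general}, after rescaling, to $f^+$, $f^-$ and the $6d$ coordinates of $q$, $f^+q$ and $f^-q$. These coordinates take values in $[-1,1]$. With probability at least $1-2(6d+2)e^{-2n\epsilon^2}=1-\delta$, the first two gaps are at most $\epsilon$ and the others are at most $2\epsilon$. This proves the first two bounds, since $\hp(f^\star)=\mu_0(F^\star(\hT))$.

On this event, if $\pi_n(f^\star)>\epsilon$ then $\hp(f^\star)>0$, and
\[
\pi_n(f^\star)\big(\Delta^\star(\pi_n)-\Delta^\star(\hp)\big)=(\pi_n-\hp)(f^\star q)-\Delta^\star(\hp)\,(\pi_n-\hp)(f^\star).
\]
As $\|\Delta^\star(\hp)\|_\infty\le1$, the right side has norm at most $3\epsilon$.
\end{proof}

\begin{proof}[Proof of Proposition \ref{consistency}]
Almost surely, the empirical measures $\mu_s^n$ converge weakly to $\mu_s$ and have bounded second moments. By the stability of optimal plans \citep[Theorem 5.20]{villani}, $(\pi_n)$ is then weakly relatively compact and all its limit points are optimal for $(\mu_0,\mu_1)$. The only optimal plan is $\pi:=(\mathrm{id},T)_\sharp\mu_0$, so $\pi_n\to\pi$ weakly.

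Let $A,B$ be Borel sets and $\eta>0$. Choose continuous functions $u,v$ with values in $[0,1]$ such that $\mu_0(|\ind_A-u|)\le\eta$ and $\mu_1(|\ind_B-v|)\le\eta$. Then
\[
|\pi_n(A\times B)-\pi_n(u\otimes v)|\le\mu_0^n(|\ind_A-u|)+\mu_1^n(|\ind_B-v|),
\]
and the analogous bound holds for $\pi$. By the strong law of large numbers, $\limsup_n|\pi_n(A\times B)-\pi(A\times B)|\le4\eta$ almost surely. Hence $\pi_n(A\times B)\to\pi(A\times B)$ almost surely. By the first point of Theorem~\ref{general} and the Borel--Cantelli lemma, the same holds for $\hp$.

Take $B:=\{x':h(x',1)=1\}$ and $A:=T^{-1}(B)$. Then, almost surely,
\[
\mu_0\big(F^\star(\hT)\triangle F^\star(T)\big)\le\hp(A\times B^c)+\hp(A^c\times B)\longrightarrow0.
\]
In particular $\Var_{\hp}(f^\star)\to p(1-p)$, and the third point of Theorem~\ref{general} gives the limit law.
\end{proof}

\end{document}
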